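\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}
\title{Linear Coded Polynomial Aggregation with Vanishing Error Saves Exactly One Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded polynomial aggregation (CPA), a master recovers a weighted sum of $K$ evaluations of a polynomial of degree $d\ge2$ from $N$ workers. Known CPA schemes improve on Lagrange coded computing when sufficiently many workers are guaranteed to respond. We determine what aggregation gains when any $S$ workers may straggle and an arbitrarily small error is allowed. We consider all linear schemes with complex scalar coefficients, in exact arithmetic. For all $K$, $d$, $S$ and all nonzero weights, the error can be made arbitrarily small if and only if $N-S\ge\min\{d-1,S+1\}(K-1)+1$. This is the threshold of individual decoding for degree $d-1$. Individual decoding itself gains nothing from approximation. For weights of unit modulus we also bound the error below the threshold. If $N\ge6(d-1)K$ and $t$ responses are missing, the optimal normalized mean squared error is $\Theta_d((t/K)^{d-1})$, and it is exactly $K^{-(d-1)}$ for $t=1$. If workers straggle independently with probability $p\in(0,1)$, the largest asymptotic rate $K/N$ with vanishing error is $(1-p)/(d-1)$.
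\end{abstract}

\section{Introduction}
Coded computing protects a distributed computation against \emph{stragglers}, that is, workers that do not answer in time. To evaluate a polynomial of degree $d$ on $K$ inputs despite any $S$ stragglers, Lagrange coded computing (LCC) needs $d(K-1)+1$ responses. The better of LCC and replication is optimal among linear schemes that recover every evaluation exactly \cite{LCC}.

Many applications need only a weighted sum of the evaluations. Gradient coding \cite{GC} uses this fact with uncoded data, and harmonic coding \cite{Harmonic} uses it to obtain privacy with $(d-1)K+2$ workers, all of which must respond. Zhong, Kliewer and Ji \cite{ZKJ} study coded polynomial aggregation (CPA) over a pre-specified family of non-straggler sets. For $d\ge2$ they obtain exact recovery below the LCC threshold whenever all the sets share at least
\begin{equation}\label{eq:Istar}
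I^*=(d-1)(K-1)+1
\end{equation}
workers. Their guarantee therefore requires $I^*$ workers that never straggle.

A second way to save responses is to accept a small error. Jeong, Devulapalli, Cadambe and Calmon \cite{JDCC} showed that clustering the evaluation points of MatDot codes \cite{MatDot} lowers the threshold for a sum of $K$ matrix products from $2K-1$ to $K$, with arbitrarily small error. They present this as part of a search for an analogue of maximum distance separable (MDS) codes for polynomials of degree above one. Their result concerns degree two, where $K$ is also the rank lower bound. Approximate schemes for general functions \cite{Berrut,Moradi} give error bounds that decay as the number of workers grows, but do not identify such a threshold. To our knowledge, for $d\ge3$ it was not known whether vanishing error is possible below the LCC and replication thresholds, or whether $K$ responses might suffice.

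In this paper, we settle this question for linear schemes with complex scalar coefficients. The intersection size \eqref{eq:Istar} turns out to be the optimal \emph{number of responses} against arbitrary stragglers whenever $S\ge d-2$, and no intersection is needed to attain it. Our contributions are as follows.
\begin{enumerate}
\item For every $K$, $d\ge2$, $S$ and every number of reliable workers, we find the exact number of responses needed for arbitrarily small error. Below this number, the error is at least an explicit quantity that is inverse polynomial in $K$ for fixed $d$ and equal weights. In this model the MDS-like threshold $K$ is thus special to degree two.
\item We show that approximation does not lower the threshold of individual decoding. This extends the optimality of LCC and replication from exact to approximate recovery.
\item For unit-modulus weights and $N\ge6(d-1)K$, we determine the optimal error below the threshold up to a factor that depends only on $d$. With one response missing, we determine it exactly.
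\item For unit-modulus weights and independent stragglers, we find the capacity. The converse persists when the master also knows a non-straggler pattern in advance.
\end{enumerate}

The construction combines the orthogonality conditions of \cite{ZKJ} with the clustering of \cite{JDCC}. It is related to lower bounds on the border subrank of truncated polynomial multiplication \cite{CGZ}. A similar saving of one degree occurs in differentially private multiplication \cite{HuCadambe}. The main work lies in the converses. They cannot follow by continuity from exact results, since decoding coefficients may be unbounded. We prove them by a maximum-volume exchange in the spirit of barycentric spanners \cite{AK}, by the topological Tverberg theorem \cite{BSS}, and by an inequality of reverse hypercontractive type \cite{MOS}.

\section{Problem Formulation}
\subsection{Linear CPA with Stragglers}
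Write $[n]=\{0,\ldots,n-1\}$, and let $e_k$, $k\in[K]$, be the standard basis of $\C^K$. Norms of vectors, matrices and tensors are Euclidean. The master holds matrices $\bX_k\in\C^{q\times v}$ and weights $w_k\in\C\setminus\{0\}$ for $k\in[K]$. It wants
\[
\bY=\sum_{k\in[K]}w_kF(\bX_k),
\]
where $F$ is a polynomial map of degree $d\ge2$ in the entries of its argument. An element-wise polynomial, as in \cite{ZKJ}, is a special case. A \emph{linear scheme} with $N$ workers has three phases.

\subsubsection{Encoding}
The master fixes vectors $g_n\in\C^K$, $n\in[N]$, and sends $\widetilde\bX_n=\sum_kg_n[k]\bX_k$ to worker $n$.

\subsubsection{Computing}
Worker $n$ returns $F(\widetilde\bX_n)$.

\subsubsection{Decoding}
Given the set $\cN$ of responding workers, the master outputs $\widehat\bY=\sum_{n\in\cN}c_nF(\widetilde\bX_n)$. The scalars $c_n\in\C$ may depend on $\cN$ but not on the data.

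The scheme is \emph{affine} if the entries of each $g_n$ sum to one. Replication, LCC and the schemes of \cite{ZKJ} are affine. The \emph{error tensor} of a decoder is
\begin{equation}\label{eq:E}
\cE=\sum_{n\in\cN}c_ng_n^{\otimes d}-\sum_{k\in[K]}w_ke_k^{\otimes d}.
\end{equation}

\begin{definition}[Distortion]
The distortion of a set $\cN$ is $\Delta(\cN)=\min_c\|\cE\|^2/\|w\|^2$. Fix $S\ge0$ and a set $\cI\subseteq[N]$ of $I\le N-S$ reliable workers, and put $R=N-S$. The \emph{optimal distortion} is
\[
\Delta^*=\inf_{g_0,\ldots,g_{N-1}}\ \max_{\cN\supseteq\cI,\ |\cN|=R}\Delta(\cN).
\]
\end{definition}

The sets in the maximum form the largest non-straggler pattern whose sets all contain $\cI$. The case $I=0$ is that of arbitrary stragglers. If $I\ge K$, the reliable workers can do the whole task uncoded, so we assume $I<K$. Note that $\Delta(\cN)\le1$, and that enlarging $\cN$ cannot increase $\Delta(\cN)$.

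The next lemma shows that $\Delta$ governs the recovery error for every $F$.

\begin{lemma}\label{le:meaning}
Let $F_d\neq0$ be the homogeneous part of $F$ of degree $d$.
\begin{enumerate}
\item If the data have independent standard complex Gaussian entries, then
\[
\E\|\widehat\bY-\bY\|^2\ge\|\cE\|^2\,\E\|F_d(\bX_0)\|^2 .
\]
If $F$ is homogeneous, then equality holds and $\Delta(\cN)=\min_c\E\|\widehat\bY-\bY\|^2/\E\|\bY\|^2$.
\item If the scheme is affine and $\|\bX_k\|\le b$ for all $k$, then $\|\widehat\bY-\bY\|\le C\|\cE\|$, where $C$ depends only on $F$, $K$ and $b$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:meaning}.
\end{IEEEproof}

Our lower bounds on $\Delta$ therefore apply to each fixed $F$ of degree $d$, even on average over the data. Our schemes are affine, so vanishing distortion gives uniformly vanishing error on bounded data for all $F$ of degree at most $d$.

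\subsection{Individual Decoding Baseline}
Let $I=0$. Replication recovers every $F(\bX_k)$ exactly when $N\ge(S+1)K$, and LCC does so when $R\ge d(K-1)+1$. The better of the two needs
\begin{equation}\label{eq:ind}
R_{\rm ind}(d)=\min\{d,S+1\}(K-1)+1
\end{equation}
responses, which is optimal for exact individual recovery by linear schemes \cite{LCC}. The distortion of approximate individual decoding is
\[
\Delta_{\rm ind}(\cN)=\frac1K\sum_{k\in[K]}\min_c\Big\|\sum_{n\in\cN}c_ng_n^{\otimes d}-e_k^{\otimes d}\Big\|^2 .
\]

\section{Main Results}
\subsection{The Recovery Threshold}
For a set $\cH$ of workers, define the \emph{residual}
\[
\ell_k(\cH)=\operatorname{dist}\big(e_k,\operatorname{span}\{g_n:n\in\cH\}\big)^2 .
\]
All our converses start from the following bound.

\begin{lemma}\label{le:cover}
If $\cN\subseteq\cH_1\cup\cdots\cup\cH_{d-1}$, then
\begin{equation}\label{eq:cover}
\Delta(\cN)\ge\frac1{\|w\|^2}\sum_{k\in[K]}|w_k|^2\prod_{j=1}^{d-1}\ell_k(\cH_j).
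\end{equation}
If $\cN\subseteq\cH_1\cup\cdots\cup\cH_d$, then
\begin{equation}\label{eq:coverind}
\Delta_{\rm ind}(\cN)\ge\frac1K\sum_{k\in[K]}\prod_{j=1}^d\ell_k(\cH_j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{g_n:n\in\cH_j\}$, so that $\|\Pi_je_k\|^2=\ell_k(\cH_j)$. The orthogonal projection $\Pi_1\otimes\cdots\otimes\Pi_{d-1}\otimes\mathrm{Id}$ annihilates $g_n^{\otimes d}$ for every $n\in\cN$. It therefore maps $-\cE$ to
\[
\sum_kw_k\,\Pi_1e_k\otimes\cdots\otimes\Pi_{d-1}e_k\otimes e_k .
\]
These terms are orthogonal because of their last factor, which gives \eqref{eq:cover}. For \eqref{eq:coverind}, apply $\Pi_1\otimes\cdots\otimes\Pi_d$ to each of the $K$ error tensors.
\end{IEEEproof}

Since $\sum_k\ell_k(\cH_j)=\operatorname{tr}\Pi_j$, we have
\begin{equation}\label{eq:trace}
\sum_k\ell_k(\cH)\ge K-|\cH| .
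\end{equation}
So every group of fewer than $K$ workers has a large residual at some coordinate. The difficulty is to find $d-1$ disjoint groups whose residuals are large at the \emph{same} coordinate.

\begin{theorem}\label{th:threshold}
Let $d\ge2$, $S\ge0$ and $0\le I<K$, and let the weights be nonzero. Put $r=\min\{d-1,S+1\}$ and
\begin{equation}\label{eq:Rstar}
R^*=I+r(K-I-1)+1 .
\end{equation}
\begin{enumerate}
\item If $R\ge R^*$, then $\Delta^*=0$, and affine schemes achieve arbitrarily small distortion.
\item If $R<R^*$, then
\[
\Delta^*\ge\frac{\min_k|w_k|^2}{\|w\|^2}\,K^{-(3r-2)} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

For $I=0$ we have $R^*=R_{\rm ind}(d-1)$, which is the sense in which one degree is saved. If $S\ge d-1$, the saving over \eqref{eq:ind} is $K-1$ responses, and $R^*$ equals the number $I^*$ in \eqref{eq:Istar}. If $S\le d-2$, replication is optimal. Formula \eqref{eq:Rstar} also shows that giving one uncoded input to each reliable worker is an optimal use of these workers.

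The saving is due to aggregation, as the following corollary of the proof shows.

\begin{corollary}\label{co:ind}
If $R<R_{\rm ind}(d)$, then every linear scheme has a set $\cN$ of $R$ workers with $\Delta_{\rm ind}(\cN)\ge K^{-(3\min\{d,S+1\}-1)}$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

\subsection{Distortion Below the Threshold}
When there are many workers, the lower bound can be sharpened until it matches the construction.

\begin{theorem}\label{th:tradeoff}
Let $d\ge2$, $I=0$ and $|w_k|=1$ for all $k$. Let $R=(d-1)(K-1)+1-t$ with $1\le t\le(d-1)(K-1)$. If $N\ge6(d-1)K$, then
\begin{equation}\label{eq:tradeoff}
\left(\frac{\lceil t/(d-1)\rceil}{K}\right)^{d-1}\le\Delta^*\le\frac{1}{K^{d-1}}\binom{t+d-2}{d-1}.
\end{equation}
The two sides differ by a factor of at most $(2e)^{d-1}$. For $t=1$ they coincide, and $\Delta^*=K^{-(d-1)}$. The upper bound holds for every $N\ge R$.
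\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tradeoff}.
\end{IEEEproof}

The obvious way to cope with $t$ missing responses is to discard $\lceil t/(d-1)\rceil$ terms of the sum, which costs distortion of order $t/K$. For $d\ge3$ and $t\ll K$, Theorem~\ref{th:tradeoff} shows that this is far from optimal.

\subsection{Random Stragglers and Known Patterns}
A small pre-specified pattern can be served with fewer than $R^*$ responses. For example, a single known set of $K$ workers needs no coding. The next theorem shows that independent failures at any fixed rate remove this advantage to first order in $K$. Write $x_+=\max\{x,0\}$.

\begin{theorem}\label{th:random}
Let $d\ge2$, $p\in(0,1)$ and $|w_k|=1$ for all $k$. Let $\cA\subseteq[N]$ be a random set with an arbitrary distribution, known to the designer. Obtain $\cN$ by deleting each member of $\cA$ independently with probability $p$. Then every linear scheme satisfies
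\begin{equation}\label{eq:random}
\E\,\Delta(\cN)\ge\left(1-\frac{\E|\cN|}{(d-1)K}\right)_+^{(d-1)/p}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

\begin{corollary}\label{co:capacity}
Fix $d\ge2$ and $p\in(0,1)$, let $|w_k|=1$, and let each worker straggle independently with probability $p$. Suppose that $N\to\infty$ and $K/N\to\lambda$. If $\lambda<(1-p)/(d-1)$, there are affine schemes with $\E\,\Delta(\cN)\to0$. If $\lambda>(1-p)/(d-1)$, then $\liminf\E\,\Delta(\cN)>0$ for all linear schemes.
\end{corollary}
\begin{IEEEproof}
In the first case, at least $(d-1)(K-1)+1$ workers respond with probability tending to one. Use Theorem~\ref{th:threshold} with this value of $R$, together with $\Delta\le1$. In the second case, use \eqref{eq:random} with $\cA=[N]$.
\end{IEEEproof}

\subsection{Explicit Construction}
Fix $1\le R\le N$. Let $\omega=\exp(2\pi\sqrt{-1}/K)$ and $\alpha_k=\omega^{-k}$, and choose $\gamma_k\in\C$ with $\gamma_k^d=w_k\omega^{-k(R-1)}$. Define
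\[
u_i=(\gamma_k\omega^{ki})_{k\in[K]},\qquad g(z)=\sum_{i\in[K]}u_iz^i ,
\]
and let $\sigma(z)$ be the sum of the entries of $g(z)$. Then
\begin{equation}\label{eq:galpha}
g(\alpha_k)=K\gamma_ke_k,\qquad\sigma(\alpha_k)=K\gamma_k\ne0 .
\end{equation}
Take evaluation points $\beta_n=\eta(n+1)$. Since $\sigma$ is a nonzero polynomial, $\sigma(\beta_n)\neq0$ for all $n\in[N]$ once $\eta>0$ is small.

\textbf{Encoding:} Set $g_n=g(\beta_n)/\sigma(\beta_n)$. This scheme is affine.

\textbf{Decoding:} Given $|\cN|=R$, interpolate the polynomial $D$ of degree less than $R$ with $D(\beta_n)=\sigma(\beta_n)^dF(\widetilde\bX_n)$ for $n\in\cN$. Output
\begin{equation}\label{eq:decoder}
\widehat\bY=\sum_{k\in[K]}w_k\,D(\alpha_k)/\sigma(\alpha_k)^d .
\end{equation}

\begin{lemma}\label{le:construction}
Let $\nu$ be the number of tuples in $[K]^{d-1}$ whose sum is at least $R$. As $\eta\to0$, the following hold for every set $\cN$ of $R$ workers.
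\begin{enumerate}
\item If $R\ge(d-1)(K-1)+1$, then $\cE\to0$.
\item If $|w_k|=1$ for all $k$, then $\|\cE\|^2/\|w\|^2\to\nu/K^{d-1}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:construction}.
\end{IEEEproof}

In \cite{ZKJ}, each non-straggler set imposes orthogonality conditions on its own polynomial $P_\cN(z)=\prod_{n\in\cN}(z-\beta_n)$, and a large common factor makes the conditions compatible. Here all the $P_\cN$ tend to $z^R$. The multipliers $\gamma_k$ make this one polynomial satisfy the conditions when $R\ge I^*$.

\begin{remark}[Scope]
We assume exact arithmetic. As in \cite{JDCC}, the decoding coefficients grow without bound as $\eta\to0$, so a smaller error needs more digits; see \cite{WJJ} for this cost in matrix multiplication. We do not treat codes that exploit a particular $F$, for instance by encoding its arguments differently or by decoding nonlinearly.
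\end{remark}

\begin{remark}[Nonlinear schemes for a black-box polynomial]
If the master does not know $F$, our lower bounds also hold for nonlinear schemes. Let $qv\ge K$, and let the data be orthonormal. Let $F(\bX)$ be the contraction of $\bX^{\otimes d}$ with an unknown tensor that has independent standard complex Gaussian entries. Suppose the master sends matrices $\boldsymbol Z_n$ that are arbitrary functions of the data, and uses any decoder. The responses and $\bY$ are jointly circular Gaussian. The least mean squared error is therefore the squared distance from $\sum_kw_k\bX_k^{\otimes d}$ to $\operatorname{span}\{\boldsymbol Z_n^{\otimes d}:n\in\cN\}$. Projecting every tensor factor onto the span of the data shows that this is at least $\|w\|^2\Delta(\cN)$, where $g_n$ lists the coordinates of the projection of $\boldsymbol Z_n$.
\end{remark}

\section{Numerical Example}
Take $d=3$, $K=100$, $N=1200$, $I=0$ and unit weights. Individual decoding needs $298$ responses, whether it is exact or has arbitrarily small error. Aggregation with arbitrarily small error needs $199$. The table evaluates the two sides of \eqref{eq:tradeoff} for fewer responses. Its last column is the distortion obtained by discarding $\lceil t/2\rceil$ terms and applying Theorem~\ref{th:threshold} to the rest.

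\begin{center}
\begin{tabular}{ccccc}
\hline
$R$&$t$&Lower bound&Construction&Discarding\\
\hline
198&1&0.0001&0.0001&0.01\\
190&9&0.0025&0.0045&0.05\\
180&19&0.0100&0.0190&0.10\\
150&49&0.0625&0.1225&0.25\\
\hline
\end{tabular}
\end{center}

\appendices

\section{Proof of Lemma~\ref{le:meaning}}\label{app:meaning}
Write $F=\sum_{i=0}^dF_i$ with $F_i$ homogeneous of degree $i$. Let $\cE_i$ be the tensor \eqref{eq:E} with $d$ replaced by $i$.

For $a,a'\in\C^K$, put $\boldsymbol A=\sum_ka_k\bX_k$ and $\boldsymbol A'=\sum_ka'_k\bX_k$. Pairs $(A,A')$ of corresponding entries are independent of one another. By Wick's formula, $\E[A^s\overline{A'}^{\,s'}]$ equals $s!\langle a,a'\rangle^s$ if $s=s'$, and is zero otherwise. Expanding in monomials shows that parts of different degrees are orthogonal, and that
\[
\E\langle F_i(\boldsymbol A),F_i(\boldsymbol A')\rangle=\langle a^{\otimes i},a'^{\otimes i}\rangle\,\E\|F_i(\bX_0)\|^2 .
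\]
Hence
\[
\E\|\widehat\bY-\bY\|^2=\sum_{i=0}^d\|\cE_i\|^2\,\E\|F_i(\bX_0)\|^2 .
\]
For homogeneous $F$, taking $c=0$ gives $\E\|\bY\|^2=\|w\|^2\,\E\|F_d(\bX_0)\|^2$. This proves the first statement.

For the second, write $F_i(\bX)=\Phi_i(\bX,\ldots,\bX)$ with $\Phi_i$ multilinear. Then
\[
\widehat\bY-\bY=\sum_{i=0}^d\sum_{k_1,\ldots,k_i}\cE_i[k_1,\ldots,k_i]\,\Phi_i(\bX_{k_1},\ldots,\bX_{k_i}).
\]
In an affine scheme, $\cE_i$ is obtained from $\cE$ by summing over its last $d-i$ indices. Thus $\|\cE_i\|\le K^{(d-i)/2}\|\cE\|$, and the claim follows.

\section{Proof of Lemma~\ref{le:construction}}\label{app:construction}
Write $g(z)^{\otimes d}=\sum_sU_sz^s$, where
\[
U_s=\sum_{i_1+\cdots+i_d=s}u_{i_1}\otimes\cdots\otimes u_{i_d},
\]
and $U_s=0$ for $s>d(K-1)$. All congruences below are modulo $K$. For a polynomial $h(z)=\sum_sh_sz^s$, define
\[
\Lambda(h)=\sum_kw_k\frac{h(\alpha_k)}{\sigma(\alpha_k)^d}
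=K^{-d}\sum_sh_s\sum_k\omega^{k(R-1-s)} .
\]
Summing over $k$ gives $\Lambda(h)=K^{1-d}\sum_{s\equiv R-1}h_s$. By \eqref{eq:galpha}, $\Lambda(g^{\otimes d})=\sum_kw_ke_k^{\otimes d}$.

For the decoder \eqref{eq:decoder}, the tensor $\sum_nc_ng_n^{\otimes d}$ is $\Lambda$ applied to the interpolant of $g^{\otimes d}$ at the points $\beta_n$, $n\in\cN$. This interpolant is the remainder of $g^{\otimes d}$ modulo the monic polynomial $P_\cN$. The remainder depends continuously on the coefficients of $P_\cN$, and $P_\cN\to z^R$ as $\eta\to0$. So the interpolant tends to $\sum_{s<R}U_sz^s$, and
\begin{equation}\label{eq:limit}
\cE\to-K^{1-d}\sum_{s\equiv R-1,\ s\ge R}U_s .
\end{equation}

We count the tuples $(i_1,\ldots,i_d)$ that occur in \eqref{eq:limit}. Each choice of $i_1,\ldots,i_{d-1}$ has exactly one $i_d\in[K]$ for which the total $s$ satisfies $s\equiv R-1$. If $i_1+\cdots+i_{d-1}\ge R$, then $s\ge R$. Otherwise $s\le R+K-2$, which forces $s\le R-1$. Hence exactly $\nu$ tuples occur.

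If $R>(d-1)(K-1)$, then $\nu=0$, which proves the first statement. If $|w_k|=1$ for all $k$, the vectors $u_i$ are orthogonal with $\|u_i\|^2=K$. The limit in \eqref{eq:limit} then has squared norm $K^{2-2d}K^d\nu$. Dividing by $\|w\|^2=K$ proves the second statement.

\section{Proof of Theorem~\ref{th:threshold} and Corollary~\ref{co:ind}}\label{app:threshold}
Put $\kappa=K-I\ge1$.

\emph{Achievability.} Give one uncoded input to each reliable worker. The other $N-I$ workers must aggregate $\kappa$ inputs from $R-I\ge r(\kappa-1)+1$ responses. If $r=S+1$, this inequality says $N-I\ge(S+1)\kappa$, and replication is exact. If $r=d-1$, apply Lemma~\ref{le:construction} with $(K,R)$ replaced by $(\kappa,R-I)$. There are finitely many sets $\cN$, so one small $\eta$ serves all of them.

\emph{Converse.} We use the following exchange lemma.

\begin{lemma}\label{le:exchange}
Let $r\ge1$. Let $\cI$ and $\cJ$ be disjoint index sets of sizes $K-\kappa$ and $r\kappa-1$, and let $g_n\in\C^K$ be arbitrary for $n\in\cI\cup\cJ$. Then there are $k\in[K]$ and disjoint sets $\cH_1,\ldots,\cH_r\subseteq\cJ$, each of size $\kappa-1$, such that
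\[
\prod_{j=1}^r\ell_k(\cI\cup\cH_j)\ge K^{-(3r-2)} .
\]
\end{lemma}
\begin{IEEEproof}
Assume first that any $K$ or fewer of the vectors are linearly independent. For $\cH,\cB\subseteq\cJ$ with $|\cH|=\kappa-1$ and $|\cB|=\kappa$, define
\begin{align*}
L_\cH(x)&=\det(g_\cI,g_\cH,x),\\
M(\cH)&=\max_k|L_\cH(e_k)|,\\
V(\cB)&=|\det(g_\cI,g_\cB)| .
\end{align*}
Here $g_\cH$ lists the columns $g_n$, $n\in\cH$, in a fixed order. Both $M$ and $V$ are positive. The kernel of $L_\cH$ is the span of $g_\cI$ and $g_\cH$, so
\begin{equation}\label{eq:lev}
\ell_k(\cI\cup\cH)=\frac{|L_\cH(e_k)|^2}{\sum_{k'}|L_\cH(e_{k'})|^2}\ge\frac{|L_\cH(e_k)|^2}{K\,M(\cH)^2}.
\end{equation}

Partition $\cJ$ into a set $\cH_1$ of size $\kappa-1$ and sets $\cB_2,\ldots,\cB_r$ of size $\kappa$, so as to maximize
\[
M(\cH_1)\prod_{j=2}^rV(\cB_j).
\]
Choose $k$ with $|L_{\cH_1}(e_k)|=M(\cH_1)$. By \eqref{eq:lev}, $\ell_k(\cI\cup\cH_1)\ge1/K$.

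Fix $j\ge2$, and expand $e_k$ in the basis $(g_\cI,g_{\cB_j})$. By Cramer's rule, the coefficient of $g_b$ for $b\in\cB_j$ has modulus $|L_{\cB_j\setminus\{b\}}(e_k)|/V(\cB_j)$. Apply $L_{\cH_1}$ to this expansion. This functional vanishes on $g_\cI$, and $|L_{\cH_1}(g_b)|=V(\cH_1\cup\{b\})$. Therefore
\[
M(\cH_1)V(\cB_j)\le\sum_{b\in\cB_j}V(\cH_1\cup\{b\})\,|L_{\cB_j\setminus\{b\}}(e_k)| .
\]
The sum has at most $K$ terms. Choose $b$ giving the largest one, and put $\cH_j=\cB_j\setminus\{b\}$. Then
\begin{equation}\label{eq:large}
V(\cH_1\cup\{b\})\,|L_{\cH_j}(e_k)|\ge M(\cH_1)V(\cB_j)/K .
\end{equation}
Replacing the pair $(\cH_1,\cB_j)$ by $(\cH_j,\cH_1\cup\{b\})$ gives another partition of the same type. By maximality,
\begin{equation}\label{eq:small}
V(\cH_1\cup\{b\})\,M(\cH_j)\le M(\cH_1)V(\cB_j).
\end{equation}
Together, \eqref{eq:large} and \eqref{eq:small} give $|L_{\cH_j}(e_k)|\ge M(\cH_j)/K$. By \eqref{eq:lev}, $\ell_k(\cI\cup\cH_j)\ge K^{-3}$. The sets $\cH_1,\ldots,\cH_r$ lie in different parts of the maximizing partition, so they are disjoint. Multiplying the $r$ bounds gives the claim.

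An arbitrary family of vectors is a limit of families that satisfy the independence assumption. Pass to a subsequence along which $k$ and the sets $\cH_j$ are constant. Each residual has the form $\inf_a\|e_k-\sum_na_ng_n\|^2$, so it is upper semicontinuous in the vectors. Hence the inequality holds in the limit.
\end{IEEEproof}

Now let $R<R^*$, so that $R-I\le r(\kappa-1)$, and fix any linear scheme. Let $\cJ$ consist of $\min\{N-I,r\kappa-1\}$ workers outside $\cI$, padded to size $r\kappa-1$ with dummy indices that carry the zero vector. Apply Lemma~\ref{le:exchange}. The union of the sets $\cH_j$ omits only $r-1\le S$ elements of $\cJ$. The number of actual workers in this union is therefore at least
\[
\min\{N-I-S,\ r(\kappa-1)\}=R-I .
\]
Let $\cN$ consist of $\cI$ and $R-I$ of these workers. It is covered by the $r$ sets $\cI\cup\cH_j$, and deleting the dummy indices changes no residual. Add $d-1-r$ empty sets, whose residuals equal one. Then \eqref{eq:cover} gives $\Delta(\cN)\ge|w_k|^2K^{-(3r-2)}/\|w\|^2$, which proves Theorem~\ref{th:threshold}.

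For Corollary~\ref{co:ind}, repeat the last paragraph with $I=0$ and $r=\min\{d,S+1\}$. Add $d-r$ empty sets, and use \eqref{eq:coverind} in place of \eqref{eq:cover}.

\section{Proof of Theorem~\ref{th:tradeoff}}\label{app:tradeoff}
Put $m=d-1$ and $\tau=\lceil t/m\rceil$.

\emph{Upper bound.} Replace each entry $i$ of a tuple in $[K]^m$ by $K-1-i$. This shows that $\nu$ in Lemma~\ref{le:construction} counts the tuples in $[K]^m$ with sum at most $m(K-1)-R=t-1$. Hence $\nu\le\binom{t+m-1}{m}$, which gives the upper bound. Since $t+m-1\le2m\tau$, we have
\[
\binom{t+m-1}{m}\le\frac{(2m\tau)^m}{m!}\le(2e\tau)^m .
\]
This gives the stated ratio.

\emph{Lower bound.} We use the topological Tverberg theorem \cite{BSS} in the following form. Let $\rho$ be a prime, and let $f$ be a continuous map from the probability simplex on $[N]$ to $\mathbb{R}^a$. If $N\ge(\rho-1)(a+1)+1$, then $f$ takes the same value at $\rho$ points with pairwise disjoint supports. Its use to find disjoint sets follows \cite{AFL}, and the device of adding coordinates to constrain the supports follows \cite{BFZ}.

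Fix a linear scheme, and let $h=\lceil R/m\rceil=K-\tau$, so that $1\le h\le K-1$. Below, $\cH$ ranges over the $h$-subsets of $[N]$. Write $\ell(\cH)=(\ell_k(\cH))_{k\in[K]}$, and put $x_\cH=\prod_{n\in\cH}x_n$ for $x$ in the simplex. Define
\[
f(x)=\Big(\sum_\cH x_\cH\ell(\cH),\ \sum_\cH x_\cH,\ \Big(\sum_nx_nn^i\Big)_{i=1}^{2h-2}\Big).
\]
The target has dimension $a=K+2h-1\le3K-3$. By Bertrand's postulate there is a prime $\rho$ with $m\le\rho\le2m$. Then $(\rho-1)(a+1)+1\le6mK\le N$. So $f$ takes a common value at points $x^{(1)},\ldots,x^{(\rho)}$ with disjoint supports.

The nonzero vector $x^{(1)}-x^{(2)}$ is annihilated by the Vandermonde matrix with rows $(n^i)_{n\in[N]}$, $0\le i\le2h-2$. It therefore has at least $2h$ nonzero entries, and one of the two supports has at least $h$ elements. Consequently the common value $Z$ of $\sum_\cH x^{(j)}_\cH$ is positive.

For $j=1,\ldots,m$, draw $\cH_j$ independently, taking the value $\cH$ with probability $x^{(j)}_\cH/Z$. These sets are always disjoint. The vectors $\ell(\cH_j)$ have a common mean $\bar\ell$, and $\sum_k\bar\ell_k\ge\tau$ by \eqref{eq:trace}. By independence and convexity,
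\[
\E\,\frac1K\sum_k\prod_{j=1}^m\ell_k(\cH_j)=\frac1K\sum_k\bar\ell_k^{\,m}\ge\Big(\frac\tau K\Big)^m .
\]
Some outcome attains at least this value. The union of its sets contains $mh\ge R$ workers. Let $\cN$ be any $R$ of them, and apply \eqref{eq:cover}.

\section{Proof of Theorem~\ref{th:random}}\label{app:random}
Put $m=d-1$, $\bar p=1-p$ and $\theta=\bar p/m$. First fix $\cA$. Give each $n\in\cA$ an independent label, equal to $0$ with probability $p$ and to each of $1,\ldots,m$ with probability $\theta$. Let $\cH_j$ be the set with label $j$. Then $\cH_1\cup\cdots\cup\cH_m$ has the distribution of $\cN$. The groups are dependent, and the next lemma controls this dependence.

\begin{lemma}\label{le:reverse}
If $f_1,\ldots,f_m$ are nonnegative, nonincreasing functions on the subsets of $\cA$, then
\[
\E\prod_{j=1}^mf_j(\cH_j)\ge\prod_{j=1}^m\big(\E f_j(\cH_j)^p\big)^{1/p}.
\]
\end{lemma}
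\begin{IEEEproof}
The case $\cA=\emptyset$ is trivial. Let $\cA=\{n\}$. If some $f_j(\emptyset)=0$, both sides vanish. Otherwise we may scale so that $f_j(\emptyset)=1$ and $f_j(\{n\})=y_j\in[0,1]$. By the inequality of arithmetic and geometric means, the left side is
\[
\frac1m\sum_j(p+\bar py_j)\ge\prod_j(p+\bar py_j)^{1/m}.
\]
The right side is
\[
\prod_j\big(1-\theta(1-y_j^p)\big)^{1/p}\le\prod_j\exp\Big(-\frac{\bar p(1-y_j^p)}{mp}\Big).
\]
It thus suffices to show that
\[
\phi(y)=p\ln(p+\bar py)+\bar p(1-y^p)
\]
is nonnegative on $[0,1]$. We have $\phi(1)=0$. For $y>0$,
\[
\phi'(y)=p\bar p\Big(\frac1{p+\bar py}-\frac1{y^{\bar p}}\Big)\le0,
\]
because $y^{\bar p}\le p+\bar py$. This settles the case $|\cA|=1$.

For larger $\cA$, use induction. Fix $n\in\cA$, and for $\cB\subseteq\{n\}$ define
\[
\tilde f_j(\cB)=\Big(\E f_j\big(\cB\cup(\cH_j\setminus\{n\})\big)^p\Big)^{1/p}.
\]
These functions are nonincreasing. Conditioning on the label of $n$ and applying the induction hypothesis gives
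\[
\E\prod_jf_j(\cH_j)\ge\E\prod_j\tilde f_j(\cH_j\cap\{n\}).
\]
Now apply the one-element case, and use $\E\tilde f_j(\cH_j\cap\{n\})^p=\E f_j(\cH_j)^p$.
\end{IEEEproof}

Each $\ell_k$ is nonincreasing and takes values in $[0,1]$, so $\ell_k^p\ge\ell_k$. The groups $\cH_j$ are identically distributed. Lemmas~\ref{le:cover} and~\ref{le:reverse} therefore give
\[
\E[\Delta(\cN)\mid\cA]\ge\frac1K\sum_k\big(\E\,\ell_k(\cH_1)\big)^{m/p}
\ge\Big(1-\frac{\theta|\cA|}{K}\Big)_+^{m/p}.
\]
The last step uses convexity, \eqref{eq:trace} and $\E|\cH_1|=\theta|\cA|$. Finally, $x\mapsto(1-x)_+^{m/p}$ is convex, and $\theta\,\E|\cA|=\E|\cN|/m$. Averaging over $\cA$ gives \eqref{eq:random}.

\end{document}
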